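# Adaptive Seeding in Waves: A Small Second Round of Invitations Gives a (1 − 1/e − ε)-Approximation

Claude

*Autonomous unpublished manuscript*

*Index Terms*—social networks; influence maximization; adaptive seeding; rounds of adaptivity; submodularity

*Abstract*—In Adaptive Seeding, a budget of $k$ is spent at unit costs, first on inviting accessible users and then on seeding those of their neighbors who accept. Neighbors accept independently with known probabilities. For monotone submodular objectives the best published approximation ratio is $(1-1/e)^2$, compared with $1-1/e$ for ordinary influence maximization.

We show that this gap disappears when invitations may be sent in more than one wave. For every fixed $\epsilon>0$, we give a randomized polynomial-time policy that adds a second wave of at most $\epsilon k$ invitations, keeps the same total budget, and obtains a $1-1/e-\epsilon$ fraction of the two-stage optimum.

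We also compete with the stronger optimum that sends invitations one at a time and sees every response. For budgets above a constant depending on $\epsilon$, a randomized polynomial-time policy with $w$ waves obtains a $1-\exp(-w(1-e^{-1/w}))-\epsilon$ fraction of it. This is at least $0.468-\epsilon$ in the original two-stage model, and it yields $1-1/e-\epsilon$ with $O(1/\epsilon)$ waves. With polynomially many value queries, no number of waves beats $1-1/e$.

## I. Introduction

Influence maximization asks for $k$ people whose adoption of a product starts the largest cascade. Kempe, Kleinberg and Tardos [1] showed that the standard objectives are monotone and submodular. The greedy algorithm therefore gives a $1-1/e$ approximation [2], and this ratio is optimal [3].

Seeman and Singer [4] observed that a campaign can usually contact only a few users, and that the influential people tend to be the friends of those users. In their Adaptive Seeding model, the campaign pays some accessible users to invite their friends, sees who accepts, and spends what remains on seeding. They gave a constant-factor approximation for the Triggering model. Badanidiyuru, Papadimitriou, Rubinstein, Seeman and Singer [5] obtained $(1-1/e)^2-\epsilon$, about $0.3996$, for every monotone submodular function, and asked whether this ratio is optimal.

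**Is a second loss necessary?** The problem appears to place one hard choice on top of another. Choosing whom to invite is a coverage problem even for additive objectives, and choosing whom to seed is submodular maximization. If invitations can react to earlier responses, a third loss threatens, because an algorithm must also keep up with a more adaptive optimum. We show that with a few rounds of invitations, all of these together cost a single factor of $1-1/e$.

### A. Adaptive Seeding in Waves

**The model.** We are given a set $X$ of accessible users, their neighbors $\mathcal N$, and a budget $k$. We have a value oracle for a monotone submodular function $f:2^{\mathcal N}\to\mathbb R_+$ with $f(\emptyset)=0$. A hidden random set $R\subseteq\mathcal N$ contains each neighbor $i$ independently with known probability $p_i$. We say that $i$ *accepts* if $i\in R$.

Inviting $x\in X$ costs one unit and reveals the answers of its neighbors $N(x)$. After inviting a set $S$, a policy seeds a set $T\subseteq R\cap N(S)$. It must satisfy $|S|+|T|\le k$ in every outcome, and its value is $\mathbb E f(T)$.

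A *$w$-wave policy* sends its invitations in $w$ batches, each of which may depend on the answers to the earlier ones. We write $\mathrm{OPT}_w$ for the best value of such a policy, and $\mathrm{OPT}_\infty$ when the number of waves is unlimited. The two-stage optimum of [4], [5] is $\mathrm{OPT}_1$.

**Remarks on the model.** Every wave goes to $X$, so we do not consider recruiting friends of friends. A neighbor has one answer, however many of its friends are invited. As in [4], [5], $X$ and $\mathcal N$ are disjoint, only nodes of $\mathcal N$ contribute to $f$, and the cascade itself is not observed.

### B. Techniques

**Blocks.** Following [5], we build a policy from *blocks*. A block consists of one invitation and the best set of boundedly many accepting neighbors, which can be found by enumeration. The analysis in [5] passes through non-adaptive policies and loses a factor of $1-1/e$ in doing so. We compare with the adaptive optimum directly. The obstacle is that the optimum may, in rare outcomes, seed very many neighbors of one user.

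**Late invitations.** We give a simple test, run separately in each outcome, that detects users with many useful neighbors. If a user fails the test, a bounded block captures nearly all that the user can offer. If a user passes it, one invitation lets us spend $1/\epsilon$ units of budget well. There are thus at most $\epsilon k$ invitations of this kind, and only these need to be postponed.

**Unread answers.** Postponed invitations could depend on one another, which would require many waves. We prevent this by leaving their answers unread. We instead commit to seed these neighbors with specified probabilities, as in the randomized-and-relaxed policies of [4]. The commitments grow at a bounded rate, as in the continuous greedy method [6], [7], so that they never exceed the acceptance probabilities.

**A price in each outcome.** To enforce the hard budget we use a price that is exponential in the amount overspent. Such prices are standard in online packing [8] and have been combined with continuous greedy in [9]. Here each outcome has its own price, although all outcomes share the first wave.

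### C. The Main Results

Fix $\epsilon>0$. Our policies are randomized and run in polynomial time, with an exponent depending on $\epsilon$.

Our first result (Theorem 3.6) is a two-wave policy of value at least $(1-1/e-\epsilon)\mathrm{OPT}_1$, whose second wave has at most $\epsilon k$ invitations. It has one more wave than its benchmark, but no more budget.

Our second result (Theorem 3.7) assumes that $k$ exceeds a constant depending only on $\epsilon$. For every $w\ge1$ it gives a $w$-wave policy of value at least $(\alpha_w-\epsilon)\mathrm{OPT}_\infty$, where
$$\alpha_w=1-\exp\big(-w(1-e^{-1/w})\big)\ \ge\ 1-\frac1e-\frac1{2w}.$$

| $w$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_w$, rounded down | 0.468 | 0.544 | 0.572 | 0.613 | 0.632 |

For such budgets, the fully sequential problem is therefore as approximable as ordinary submodular maximization, using a number of waves independent of $k$. The case $w=1$ also improves on $(1-1/e)^2$ within the original model, against a stronger benchmark. We do not determine the best ratio for a single wave.

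### D. Paper Organization

Section II fixes notation and removes rare, very valuable neighbors from the instance. Section III presents and analyzes the two policies. Section IV discusses optimality and a case in which one wave suffices.

### E. Related Work

The closest works are [4] and [5]. Horel and Singer [10] give scalable algorithms for additive objectives. Rubinstein, Seeman and Singer [11] study non-uniform costs. All of these use one wave of invitations.

Asadpour and Nazerzadeh [7] and Golovin and Krause [12] obtain $1-1/e$ against adaptive policies when any item can be selected directly. Their results do not apply here, since the value of a set of invitations is not submodular even when everyone accepts [4, Section IV-B]. Stochastic probing [13] also separates inspection from selection. There a probe reveals one item, whereas our invitations reveal large, overlapping sets. Rounds of adaptivity have been studied for adaptive submodular maximization [14] and for stochastic submodular cover [15].

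## II. Preliminaries

Let $n=|X|+|\mathcal N|$. We assume $2\le k\le n$, since the other cases are trivial, and we delete neighbors with $p_i=0$. We write $f(i)$ for $f(\{i\})$ and $y^+$ for $\max\{y,0\}$.

**Submodular functions.** We use two standard facts.

**Lemma 2.1.** *Let $\varphi$ be monotone and submodular, with $\varphi(\emptyset)=0$.*

*(a) If a random subset $T'$ of a set $T$ contains each element with probability at least $a$, then $\mathbb E\varphi(T')\ge a\varphi(T)$.*

*(b) If a random set $Y$ contains each element independently, then for every integer $m\ge1$,*
$$\mathbb E\big[\varphi(Y)\,\mathbf 1\{|Y|>m\}\big]\le \frac{\mathbb E|Y|}{m}\,\mathbb E\varphi(Y).$$

*Proof:* Order the elements. Let $\Delta_i(Y)$ be the marginal value of $i$ to the elements of $Y$ that precede it, so that $\varphi(Y)=\sum_{i\in Y}\Delta_i(Y)$. Part (a) follows from $\Delta_i(T')\ge\Delta_i(T)$.

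For (b), condition on $i\in Y$. Then $\Delta_i(Y)$ is decreasing in the other memberships. The event $|Y\setminus\{i\}|\ge m$ is increasing and has probability at most $\mathbb E|Y|/m$. By Harris's inequality [16], an increasing and a decreasing function of independent bits have non-positive covariance. Summing over $i$ gives the claim. ∎

**Parameters.** We take $1/\epsilon$ to be an integer of at least $20$, and set
$$L=4\epsilon^{-6},\qquad \gamma=\frac{\epsilon}{L+1},\qquad J=\lfloor(1-9\epsilon)k\rfloor .$$
The budget is *large* if
$$\gamma\epsilon k\ \ge\ \ln\frac{3k}{\epsilon^2\gamma}. \tag{1}$$
This holds for all $k\ge k_0(\epsilon)$, where $k_0(\epsilon)=O(\epsilon^{-8}\log(1/\epsilon))$. We prove our bounds with error $O(\epsilon)$ and rescale at the end.

**Rare nodes.** Define
$$\nu=\max_{x\in X}\ \mathbb E\max_{i\in R\cap N(x)}f(i),\qquad \Gamma=\frac{k\nu}{\epsilon},$$
where an empty maximum is zero. We can compute $\nu$ by sorting, and $\nu\le\mathrm{OPT}_1$. We assume $\nu>0$, since otherwise every policy has value zero.

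Call $i$ *rare* if $f(i)>\Gamma$, and let $H$ be the set of rare nodes. Put
$$h(S)=\sum_{i\in H\cap N(S)}p_if(i),\qquad h_S(x)=h(S\cup\{x\})-h(S).$$
The function $h$ is monotone and submodular.

**Lemma 2.2.** *(a) Every policy satisfies $\mathbb Ef(T)\le\mathbb E[h(S)+f(T\setminus H)]$.*

*(b) Suppose a policy ignores the rare nodes and always has $|S|<k$. Modify it so that, if some rare node of $N(S)$ accepts, it seeds one such node instead of $T$. The modified policy has value at least $(1-\epsilon)\mathbb E[h(S)+f(T)]$.*

*Proof:* For (a), we have $f(T)\le f(T\setminus H)+\sum_{i\in H\cap R\cap N(S)}f(i)$. The event $i\in N(S)$ is independent of the answer of $i$, because that answer is unknown until the event occurs.

For (b), Markov's inequality shows that a given $x$ has an accepting rare neighbor with probability at most $\epsilon/k$. Condition on $(S,T)$. With probability at least $1-\epsilon$, no rare node of $N(S)$ accepts. Each rare $i\in N(S)$ is the only rare node of $N(S)$ to accept with probability at least $(1-\epsilon)p_i$. ∎

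The last argument also gives $h(\{x\})\le2\nu$.

From now on we delete the rare nodes, so that $f(i)\le\Gamma$ for all $i$, and we value a pair $(S,T)$ at $h(S)+f(T)$. Fix a policy attaining $\mathrm{OPT}_1$ or $\mathrm{OPT}_\infty$, as appropriate, and call it the *benchmark*. We regard the answers of rare nodes as its private coins. Let $S^*$ be its invitations, let $T^*$ be its remaining seeds, and put
$$V=\mathbb E[h(S^*)+f(T^*)].$$
By Lemma 2.2, $V$ is at least the relevant optimum, so $V\ge\nu$. For $\mathrm{OPT}_1$ we take $S^*$ to be a fixed set.

## III. Policies with Few Waves

We assume a large budget and exact expectations until Section III-F. The argument has four parts.

1. We define a process that spends the budget over $J$ steps, together with two ways to run it in waves.
2. We show that bounded blocks suffice for any user who lacks many useful neighbors.
3. We deduce that each step closes a fraction of the gap to the benchmark, up to a charge for the budget it uses.
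4. We show that the price accounts for these charges and keeps the policy within budget.

### A. Plans and Moves

The process maintains a *plan*. This consists of a set $S\subseteq X$ of invitees, a set $A$ of accepting nodes chosen as seeds, and a list of orders.

A node outside $N(S)$ is *fresh*. A node of $N(S)$ is *seen* if the process has read its answer, and *pending* otherwise. We write $F_x$ for the set of fresh nodes in $N(x)$.

An *order* is a random set of pending nodes, determined by its own independent coins. A *simple order of mass $m$ on $i$* has one coin. It equals $\{i\}$ with probability $m$ and is empty otherwise.

Let $Z$ be the union of the orders. The value of the plan and its marginal function are
$$g=h(S)+\mathbb E_Zf(A\cup Z),\qquad \varphi(T)=\mathbb E_Z\big[f(A\cup Z\cup T)-f(A\cup Z)\big].$$
The function $\varphi$ is monotone and submodular. A new simple order of mass $m$ on $i$ raises $g$ by exactly $m\varphi(i)$.

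The process also maintains a *price* $\lambda>0$, and step $j$ has a *rate* $a_j\in(0,1]$, specified in Section III-B. Every move has a cost. The *profit* of a move is the increase in $g$ minus $\lambda$ times the cost, using the price before the move.

**Rich users.** To *scan* $x$, go through $F_x$ in a fixed order. Place a tentative simple order of mass $\epsilon p_i$ on $i$ if its marginal value, given the plan and the earlier tentative orders, is at least $\lambda$. If the total tentative mass reaches $1/\epsilon$, stop and call $x$ *rich*.

**Three simple moves.** In step $j$ the following moves are allowed.

- **Take.** If $i$ is seen, has accepted, and has $\varphi(i)\ge\lambda$, add it to $A$. The cost is $1$.
- **Drip.** If $i$ is pending, has $\varphi(i)\ge\lambda$, and has not been dripped in this step, place a simple order of mass $a_jp_i/k$ on it. The cost is this mass.
- **Bulk.** If $x$ is rich, add it to $S$, mark $F_x$ as pending, and keep the tentative orders of its scan. The cost is their total mass. The invitation itself is counted separately in Lemma 3.5.

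All three moves have non-negative profit.

**Blocks.** For $Y\subseteq F_x$, let $B_x(Y)$ maximize $\varphi(T)-\lambda|T|$ over all $T\subseteq Y$ with $|T|\le L$. Let $Y_x$ contain each $i\in F_x$ independently with probability $a_jp_i$, and define
$$u_x=h_S(x)-\lambda+\mathbb E\big[\varphi(B_x(Y_x))-\lambda|B_x(Y_x)|\big].$$
The move **Block**$(x)$ adds $x$ to $S$ and selects neighbors by the rule $B_x$. Our two policies implement it differently, but in both its expected profit is $u_x$. We also allow an idle choice $\bot$, with $u_\bot=0$.

Every move costs at most $L+1$. The process is as follows, with ties broken by a fixed rule.

> **WaveSeeding**
>
> Start with the empty plan and $\lambda=\epsilon\gamma\nu$. After each move of cost $c$, multiply $\lambda$ by $e^{\gamma c}$.
>
> For $j=1,\dots,J$:
> 1. Make Take, Drip and Bulk moves until none is possible.
> 2. Choose $x_j\in X\cup\{\bot\}$. If $x_j\ne\bot$, make the move Block$(x_j)$.
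> 3. Multiply $\lambda$ by $1-(1+4\epsilon)\gamma$.

### B. The Two Policies

To *settle* a plan, we send the invitations in $S$ that have not yet been sent and mark all pending nodes as seen. We then generate the coins of the orders as in Lemma 3.1 below, add the resulting sets to $A$, and clear the list of orders.

**TwoWave.** This policy competes with $\mathrm{OPT}_1$, and all its rates are $a_j=1$. The move Block$(x)$ marks $F_x$ as seen and adds $B_x(R\cap F_x)$ to $A$. It costs $1+|B_x(R\cap F_x)|$, even if $x$ was already in $S$.

The sequence $x_1,\dots,x_J$ is chosen in advance. Given $x_1,\dots,x_{j-1}$, the value of $u_x$ in line 2 of step $j$ is a function of $R$. We choose $x_j$ to maximize $\mathbb E_R\,u_x$.

The first wave invites all the users $x_j$. We then run the process on the actual answers. This is possible because the process reads only answers of neighbors of these users. The first wave may also reveal answers of pending nodes, and the process ignores them.

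We settle once, after step $J$. The second wave thus contains only users chosen by Bulk moves.

**MultiWave.** This policy competes with $\mathrm{OPT}_\infty$. Divide the steps into at most $w$ consecutive groups, each with at most $\lceil J/w\rceil$ steps, and settle after each group. If step $j$ is followed by $r$ further steps in its group, set
$$a_j=(1-1/k)^{r}.$$

Choose $x_j$ to maximize the current value of $u_x$. The move Block$(x)$ marks $F_x$ as pending and adds the random set $B_x(Y_x)$ as an order. This order has one coin, of probability $a_jp_i$, for each $i\in F_x$. The cost is $1+\mathbb E|B_x(Y_x)|$. No new answers are read within a group, so there are at most $w$ waves.

At the end, both policies seed $A$, first discarding $(|S|+|A|-k)^+$ arbitrary nodes from it.

The *history* consists of the answers of seen nodes and the coins generated so far. The process reads an answer only when it marks the node as seen. Hence:

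> **(I)** Given the history, fresh and pending nodes accept independently with probabilities $p_i$.

**Lemma 3.1.** *At settlement, the coins can be generated so that, given the history, they are independent with their specified probabilities, and a coin on $i$ succeeds only if $i$ accepts. In particular, settling preserves $g$ in conditional expectation.*

*Proof:* We first show that the probabilities of the coins on $i$ sum to at most $p_i$. If $i$ became pending in a Bulk move, the sum is at most $(\epsilon+J/k)p_i\le p_i$. Otherwise $i$ became pending in a Block move of MultiWave, with $r$ steps left in its group. The sum is then at most
$$p_i\Big((1-1/k)^r+\frac1k\sum_{s=0}^{r-1}(1-1/k)^s\Big)=p_i .$$

It follows that the probability $q_i$ that some coin on $i$ should succeed is at most $p_i$. If $i$ accepts, then with probability $q_i/p_i$ we draw its coins conditioned on at least one success. In all other cases they all fail. By (I), this gives the required joint distribution. ∎

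### C. Bounded Blocks Suffice

Fix a plan and a price in step $j$. Let $Y$ contain each $i\in F_x$ independently with probability $p_i$, and put
$$U_x=\mathbb E\max_{T\subseteq Y}\big(\varphi(T)-(1+\epsilon)\lambda|T|\big),\qquad \theta_j=(1-3\epsilon)a_j .$$
The maximum in $U_x$ has no size limit.

**Lemma 3.2.** *If $x$ is not rich, then $\theta_j\,(h_S(x)+U_x)\le u_x+(1+\epsilon)\lambda$.*

*Proof:* Let $U'=\mathbb E\max_{T\subseteq Y,\,|T|\le L}(\varphi(T)-\lambda|T|)$. We can obtain $Y_x$ by keeping each element of $Y$ with probability $a_j$. Lemma 2.1(a) then gives $u_x\ge h_S(x)-\lambda+a_jU'$. It therefore suffices to prove
$$U'\ge(1-3\epsilon)U_x-\epsilon\lambda. \tag{2}$$

Let $Q$ be the set of nodes that receive tentative orders in the scan of $x$. Since $x$ is not rich, $\sum_{i\in Q}p_i<\epsilon^{-2}$. Let $Z'$ be the union of these orders, drawn independently of $Y$.

Every node of $F_x\setminus Q$ has expected marginal value at most $\lambda$ with respect to $Z'$. Hence, for every $T\subseteq F_x$,
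$$\varphi(T)\le\mathbb E_{Z'}\,\varphi\big(Z'\cup(T\cap Q)\big)+\lambda|T\setminus Q|. \tag{3}$$

Put $Y'=Y\cap Q$ and $v=\mathbb E\varphi(Y')$. Let $\mathcal E$ be the event $|Y'|>L/2$. Markov's inequality and Lemma 2.1(b) give
$$\Pr[\mathcal E]\le\epsilon^4/2,\qquad \mathbb E[\varphi(Y')\mathbf 1_{\mathcal E}]\le\epsilon^4v/2. \tag{4}$$

*Case 1: $v\ge\lambda\epsilon^{-3}$.* Selecting $Y'$ outside $\mathcal E$ and nothing on $\mathcal E$ shows that
$$U'\ge v-\epsilon^4v/2-\lambda\epsilon^{-2}\ge(1-2\epsilon)v .$$
By (3), $U_x\le\mathbb E\varphi(Z'\cup Y')$. The set $Z'\cup Y'$ contains each $i\in Q$ independently with probability at most $(1+\epsilon)p_i$. Keeping each of its elements independently with probability $1/(1+\epsilon)$ gives a set stochastically dominated by $Y'$. So $U_x\le(1+\epsilon)v$ by Lemma 2.1(a), and (2) follows.

*Case 2: $v<\lambda\epsilon^{-3}$.* Since $\mathbb E\varphi(Z')\le v$, inequality (3) implies
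$$\varphi(T)\le v+\varphi(T\cap Q)+\lambda|T\setminus Q|. \tag{5}$$
Let $T$ attain the maximum in the definition of $U_x$. It is at least as good as $T\cap Q$, so
$$\varphi(T)-\varphi(T\cap Q)\ge(1+\epsilon)\lambda|T\setminus Q|.$$
Together with (5), this gives $|T\setminus Q|\le v/(\epsilon\lambda)<\epsilon^{-4}\le L/2$.

Outside $\mathcal E$ we therefore have $|T|\le L$. On $\mathcal E$, inequality (5) bounds the maximum by $v+\varphi(Y')$. By (4),
$$U_x\le U'+\epsilon^4v\le U'+\epsilon\lambda,$$
which implies (2). ∎

### D. Comparison with the Benchmark

**Lemma 3.3.** *Evaluate $g$, $\lambda$ and $u_x$ at the end of line 1 of step $j$. Let $D$ be the total profit of the Drip moves in that step. For both policies,*
$$\theta_j\,(V-\mathbb Eg)\le k\,\mathbb E\big[(1+\epsilon)\lambda+D+u_{x_j}\big].$$

*Proof:* Run the benchmark on the same set $R$, and list its invitations in the order sent, breaking ties by a fixed rule. Write $\mathbb E'$ and $\Pr'$ for conditioning on our history. This conditioning fixes the plan, the price and $D$.

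By monotonicity and submodularity,
$$h(S^*)+f(T^*)-g\le\sum_{x\in S^*}h_S(x)+\varphi(T^*). \tag{6}$$

For $x\in S^*$, let $G_x$ be the set of nodes in $F_x$ that are not adjacent to an earlier invitee of the benchmark. These sets partition the fresh nodes of $N(S^*)$. No Take move is possible, so every seen node of $T^*$ has $\varphi(i)\le\lambda$. Subadditivity now gives
$$\varphi(T^*)\le(1+\epsilon)\lambda|T^*|+\sum_{\substack{i\in R\\ i\text{ pending}}}(\varphi(i)-\lambda)^+ +\sum_{x\in S^*}\ \max_{T\subseteq R\cap G_x}\big(\varphi(T)-(1+\epsilon)\lambda|T|\big). \tag{7}$$

Consider the first sum. Every pending node with $\varphi(i)\ge\lambda$ was dripped in this step. During line 1, marginal values only fall and the price only rises. Therefore
$$D\ge\frac{a_j}{k}\sum_{i\text{ pending}}p_i(\varphi(i)-\lambda)^+ .$$
By (I), the first sum has conditional expectation at most $kD/a_j$.

Consider the second sum. When the benchmark invites $x$, neither it nor our history has read any answer in $G_x$. Given both histories, these nodes still accept independently with probabilities $p_i$. Since $G_x\subseteq F_x$, the term for $x$ contributes at most $\Pr'[x\in S^*]\,U_x$.

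Combining (6) and (7), we obtain
$$\mathbb E'[h(S^*)+f(T^*)]-g\le(1+\epsilon)\lambda\,\mathbb E'|T^*|+\frac{kD}{a_j}+\sum_x\Pr{}'[x\in S^*]\,(h_S(x)+U_x).$$
No Bulk move is possible, so Lemma 3.2 applies to every $x$. Multiplying by $\theta_j\le a_j\le1$ and using $|S^*|+|T^*|\le k$ gives
$$\theta_j\big(\mathbb E'[h(S^*)+f(T^*)]-g\big)\le(1+\epsilon)\lambda k+kD+\sum_x\Pr{}'[x\in S^*]\,u_x .$$

For MultiWave, the last sum is at most $k\,u_{x_j}$, because $u_{x_j}\ge\max\{0,\max_xu_x\}$. For TwoWave, $S^*$ is fixed, so the last sum has expectation $\sum_{x\in S^*}\mathbb Eu_x\le k\,\mathbb Eu_{x_j}$. Taking expectations completes the proof. ∎

### E. Value and Budget

**Lemma 3.4.** *After the last settlement,*
$$\mathbb E[h(S)+f(A)]\ge\Big(1-\exp\Big(-\frac1{k+1}\sum_{j=1}^J\theta_j\Big)\Big)V-\epsilon\nu .$$

*Proof:* Consider the potential
$$\Psi=g-\frac{\lambda}{(1+\epsilon)\gamma}.$$
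A move of cost $c$ has $\gamma c\le\epsilon$, so it raises the price by $\lambda(e^{\gamma c}-1)\le(1+\epsilon)\gamma\lambda c$. It therefore raises $\Psi$ by at least its profit. Line 3 raises $\Psi$ by the current price times $(1+4\epsilon)/(1+\epsilon)$, and this factor is at least $1+2\epsilon$. Settling preserves $\mathbb E\Psi$.

Let $\psi_j$ be the expected potential after step $j$. Let $g$ and $\lambda$ denote values at the end of line 1 of that step. Line 2 does not lower the price, so Lemma 3.3 gives
$$\psi_j-\psi_{j-1}\ \ge\ \mathbb E\big[D+u_{x_j}+(1+2\epsilon)\lambda\big]\ \ge\ \frac{\theta_j}{k}(V-\mathbb Eg)+\epsilon\,\mathbb E\lambda .$$

Since $\mathbb Eu_{x_j}\ge0$, the expected potential does not fall after line 1. Hence $\mathbb Eg\le\psi_j+\mathbb E\lambda/\gamma$. By (1) we have $1/(k\gamma)\le\epsilon$, and so
$$\psi_j-\psi_{j-1}\ge\frac{\theta_j}{k}(V-\psi_j). \tag{8}$$

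Thus $V-\psi_j\le(V-\psi_{j-1})/(1+\theta_j/k)$. The lemma follows by iterating, since $1+\theta_j/k\ge e^{\theta_j/(k+1)}$, $\psi_0\ge-\epsilon\nu$ and $g\ge\Psi$. ∎

**Lemma 3.5.** *In every outcome there are at most $\epsilon k$ Bulk moves, and $|S|<k$. Discarding nodes from $A$ at the end loses at most $\epsilon\nu$ in expectation.*

*Proof:* We claim that $\lambda\le e^\epsilon\Gamma$ at the end of every step. The bound holds initially, and a move made at a price of at most $\Gamma$ preserves it. At a higher price, all marginal values are below $\lambda$. The only possible move is then a Block move that selects nothing. This multiplies the price by $e^\gamma$, which line 3 cancels. The claim follows.

Let $C$ be the total cost of all moves. The final price is
$$\epsilon\gamma\nu\cdot e^{\gamma C}\big(1-(1+4\epsilon)\gamma\big)^J .$$
We have $-\ln(1-(1+4\epsilon)\gamma)\le(1+5\epsilon)\gamma$. The claim and (1) therefore give
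$$C\le(1+5\epsilon)J+\frac1\gamma\ln\frac{3k}{\epsilon^2\gamma}\le(1-3\epsilon)k .$$
Each Bulk move costs at least $1/\epsilon$, so there are at most $\epsilon C$ of them. Every other invitation is included in $C$. Hence $|S|\le(1+\epsilon)C<k$.

It remains to compare the realized and planned sizes of the orders. For an order $O$, let $\mu_O$ be its planned expected size, and put
$$W=\sum_O\big(|O|-(1+\epsilon)\mu_O\big).$$
Then $|S|+|A|\le(1+2\epsilon)C+W\le(1-\epsilon)k+W$.

Since $|O|\le L$, we have $e^{\gamma|O|}\le1+(1+\epsilon)\gamma|O|$. By Lemma 3.1, the orders in each settlement are independent given the history. Conditioning on the settlements in turn gives $\mathbb Ee^{\gamma W}\le1$.

Each discarded node loses at most $\Gamma$. Using $y^+\le e^{\gamma y}/\gamma$ and (1), the expected loss is at most
$$\Gamma\,\mathbb E(W-\epsilon k)^+\le\frac{\Gamma}{\gamma}e^{-\gamma\epsilon k}\le\epsilon\nu .$$
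This completes the proof. ∎

### F. The Main Results

**Estimating expectations.** Let $\delta=\epsilon\nu/(nk)$. All values and prices in the process are at most $\nu\cdot\mathrm{poly}(n,1/\epsilon)$. By Hoeffding's inequality, polynomially many samples estimate each required value to within $\delta$, and each expected block size to within $\delta/\Gamma$, with exponentially small failure probability. Samples drawn during a run are part of its history.

A block order is stored as a table of the estimated values of sets of size at most $L$, so it can be sampled directly. For TwoWave, we estimate $\mathbb E_R\,u_x$ by simulating the process on independent copies of $R$. The earlier choices $x_1,\dots,x_{j-1}$ are already fixed, so these simulations are not nested. The total time is $n^{O(L)}$ for fixed $\epsilon$.

With estimates, the stopping conditions of line 1 hold with $\lambda+\delta$ in place of $\lambda$, and the proofs of Lemmas 3.2 and 3.3 apply at that price. Errors in profits and in the choice of $x_j$ then weaken (8) by $O(n\delta)$ per step. The total loss, including estimation failures, is $O(\epsilon\nu)$.

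An empirical estimate of $\varphi(T)$ never exceeds $\Gamma|T|$. The bounds on the price and on the invitations in Lemma 3.5 therefore hold even if an estimate fails. When the estimates succeed, the errors in the costs total at most $1$. This is absorbed by the slack $6\epsilon^2k$ in the inequality $(1+2\epsilon)(1-3\epsilon)k\le(1-\epsilon)k$.

**Theorem 3.6.** *Fix $\epsilon>0$. For Adaptive Seeding with unit costs, independent acceptances and a monotone submodular objective, there is a randomized polynomial-time two-wave policy of value at least $(1-1/e-\epsilon)\mathrm{OPT}_1$. In every outcome it spends at most $k$ and sends at most $\epsilon k$ invitations in its second wave.*

*Proof:* If the budget is large, run TwoWave. Here
$$\frac1{k+1}\sum_j\theta_j=\frac{(1-3\epsilon)J}{k+1}=1-O(\epsilon).$$
Lemmas 3.4, 3.5 and 2.2 give a feasible policy of value at least $(1-1/e-O(\epsilon))\mathrm{OPT}_1$. Lemma 3.5 also bounds its second wave.

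Otherwise $k<k_0(\epsilon)$, and one wave suffices. Enumerate all $S$ with $|S|<k$. For each, estimate $h(S)+\mathbb E\max_Tf(T)$ to within $\epsilon\nu$ by sampling $R$ and enumerating the feasible sets $T$. Use the best $S$, followed by the best feasible $T$. By Lemma 2.2 this yields $(1-O(\epsilon))\mathrm{OPT}_1$.

Rescaling $\epsilon$ completes the proof. ∎

**Theorem 3.7.** *For every $\epsilon>0$ there is a constant $k_1(\epsilon)$ with the following property. In the setting of Theorem 3.6, for every $k\ge k_1(\epsilon)$ and every $w\ge1$, there is a randomized polynomial-time $w$-wave policy that always spends at most $k$ and has value at least $(\alpha_w-\epsilon)\mathrm{OPT}_\infty$. In particular, $\lceil1/\epsilon\rceil$ waves give $(1-1/e-2\epsilon)\mathrm{OPT}_\infty$.*

*Proof:* Run MultiWave. The function $\chi(y)=(1-e^{-y})/y$, with $\chi(0)=1$, is decreasing and has slope at least $-1/2$. For a group of $\ell$ steps,
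$$\frac1k\sum_{j\text{ in the group}}a_j=1-(1-1/k)^\ell\ge\frac\ell k\,\chi(\ell/k).$$
Every group has $\ell/k\le1/w+1/k$. Summing over the groups gives
$$\frac1{k+1}\sum_j\theta_j\ge\frac{(1-3\epsilon)J}{k+1}\Big(\chi(1/w)-\frac1k\Big)\ge\chi(1/w)-O(\epsilon).$$

Since $\alpha_w=1-e^{-\chi(1/w)}$, Lemmas 3.4, 3.5 and 2.2 give value at least $(\alpha_w-O(\epsilon))\mathrm{OPT}_\infty$, and we rescale $\epsilon$. Finally, $\chi(1/w)\ge1-1/(2w)$ implies $\alpha_w\ge1-1/e-1/(2w)$. ∎

## IV. Optimality and Special Cases

### A. More Waves Cannot Beat $1-1/e$

Let $X$ consist of one user adjacent to all of $\mathcal N$, and let every $p_i=1$. For any number of waves, the problem is then to maximize $f(T)$ subject to $|T|\le k-1$.

For every constant $\eta>0$, a ratio of $1-1/e+\eta$ requires superpolynomially many value queries, even with randomization [17], [18]. It is also NP-hard for explicitly given coverage functions [3]. The constant $1-1/e$ in both theorems is therefore optimal.

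### B. The Sequential Benchmark Is Stronger

We adapt an example of [7]. There are $m$ groups, each containing $k$ accessible users. Every user has one private neighbor, who accepts with probability $p$. The objective counts the groups in which some neighbor is seeded. Let $1/p$ be an integer, and let $k=m(1/p+1)$.

A sequential policy can invite users in a group until one neighbor accepts, reserve one unit to seed it, and move on. The expected cost per group is $1/p+1$, so this policy obtains $(1-o(1))m$ as $m\to\infty$.

By concavity, a one-wave policy obtains at most $m\big(1-(1-p)^{1/p+1}\big)$. For every $\eta>0$, taking $p$ small and $m$ large thus gives $\mathrm{OPT}_1\le(1-1/e+\eta)\mathrm{OPT}_\infty$.

### C. When the Second Wave Is Empty

**Corollary 4.1.** *Fix $b$ and $\epsilon>0$. In the setting of Theorem 3.6, suppose that $\sum_{i\in N(x)}p_i\le b$ for every $x\in X$. Then a randomized polynomial-time one-wave policy has value at least $(1-1/e-\epsilon)\mathrm{OPT}_1$.*

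*Proof:* Choose the accuracy parameter in the proof of Theorem 3.6 so that $\epsilon^{-2}>b$. No user is ever rich, so there are no Bulk moves. ∎

Without a bound on the expected number of accepting neighbors, our argument for $1-1/e$ needs the second wave. We have also not shown that $\alpha_w$ is the best ratio for any fixed $w$.
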